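# On the Number of Inner Products Needed to Attain Minimal Residual Bounds: A Threshold at the Half-Plane

Claude

*Autonomous unpublished manuscript*

For a diagonalizable matrix, $k$ steps of the minimal residual method (MINRES or full GMRES) obey a Chebyshev type bound for every set containing the spectrum. We ask how many inner products this adaptivity requires in exact arithmetic. Let $\eta=k^{-\nu}$ with fixed $\nu\ge5$, and let the eigenvalue moduli lie in $[\eta,1]$. We assume that the eigenvector condition number is at most $1/\eta$ and that all eigencomponents of the normalized initial residual are at least $\eta$. We admit all sets which contain a segment of length $\eta$ through each eigenvalue.

If the spectrum lies in a closed half-plane bounded by a line through the origin, a Richardson iteration interrupted by short Arnoldi runs attains all these bounds up to a factor 2. For fixed $\gamma\in(0,1]$ and large $k$, it uses $(1+\gamma)k$ matrix-vector products, $O(\log^5k)$ inner products, and $O(\log^2k)$ vectors. The half-plane cannot be widened. For normal matrices with spectrum in any wider sector, every deterministic Krylov method which does not use $A^H$ needs $k^c$ inner products or $k^{1+c}$ matrix-vector products, where $c>0$ depends on the sector. For Hermitian matrices, indefinite ones included, the number of inner products such methods need with $(1+\gamma)k$ products is of exact order $\gamma^{-1}\log^3k$.

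*Subject Classification:* AMS(MOS): 65F10, 65Y20, 30C85, 30E10.

*Key words:* Minimal residual method, inner products, Richardson iteration, indefinite Hermitian matrices, Green's function, lower bounds.

## 1. Introduction

Krylov subspace methods for large nonsingular linear systems

$$Ax=b \tag{1}$$

are built from products with $A$, linear combinations, and inner products. On a parallel computer, the inner products require global communication. The minimal residual (MR hereafter) method spends about $2k$ of them on $k$ steps if $A$ is Hermitian [14]. For general $A$, it spends about $k^2/2$ and stores $k$ vectors [16], and equivalent short recurrences exist only in exceptional cases [7]. In return, the method adapts itself to a spectrum it has never been told.

Polynomial preconditioning and semi-iterative methods save inner products by using a known set $S$ containing the spectrum. For indefinite Hermitian matrices and two intervals, see de Boor and Rice [5] and Freund [8]. Freund selects the preconditioner by means of the Green's function of its image of $S$, and he leaves aside the problem of finding $S$. The Akhiezer iteration of Ballew and Trogdon [2] treats several given intervals and comes with procedures for adjusting them.

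Adaptive and hybrid methods collect spectral information during the iteration [1, 4, 11, 12, 13, 17]. To our knowledge, they have not been shown to keep pace with the MR bounds for spectra of arbitrary shape. The closest published guarantee we know is that of Zhigljavsky, Pronzato, and Bukina [19]. For positive definite $A$, they reach the asymptotic rate belonging to a single interval with $O(\log k)$ inner products. Lower bounds such as those in [6] concern matrix-vector products only.

The purpose of this paper is to determine when the adaptivity of the MR method can be had with few inner products. We work under the nondegeneracy assumptions of Definition 1, whose parameter $\eta$ enters the costs through $\log(1/\eta)$. For $\eta=k^{-\nu}$ with fixed $\nu\ge5$, the results are as follows.

- For spectra in a closed half-plane bounded by a line through the origin, polylogarithmically many inner products and stored vectors suffice, with almost no additional matrix-vector products (Theorem 1).
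- For spectra in any wider sector, a power of $k$ is needed, unless the number of matrix-vector products grows by a power of $k$ (Theorem 2).
- For Hermitian matrices, the exact order is $\log^3k$ (Theorem 3 and Corollary 2).

The lower bounds hold for the deterministic methods of Definition 2.

In Section 2, we recall the MR error bound and collect some potential theory. In Section 3, the algorithm is presented, and in Section 4 it is analyzed. Section 5 treats wider sectors, and Section 6 treats Hermitian matrices. Section 7 contains concluding remarks.

Throughout, arithmetic is exact, $A$ is a complex $N\times N$ matrix with spectrum $\Sigma$, and $\|\cdot\|$ is the Euclidean norm. We write $\Pi_k$ for the complex polynomials of degree at most $k$, and $\|p\|_S:=\max_S|p|$. For a complex variable $z$, we set $y:=\operatorname{Im}z$ and $y_+:=\max\{y,0\}$.

## 2. Error bounds. Green's functions

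Let $x_0$ be an initial guess for (1) with $r_0=b-Ax_0\ne0$.

**Definition 1.** *Let $0<\eta\le1$. The problem $(A,r_0)$ is called $\eta$-regular if $\eta\le|\lambda|\le1$ for all $\lambda\in\Sigma$ and if, for some $\chi\le1/\eta$,*

$$\eta\|p\|_\Sigma\le\frac{\|p(A)r_0\|}{\|r_0\|}\le\chi\|p\|_\Sigma\quad\text{for all polynomials }p. \tag{2}$$

*We always take the smallest such $\chi$. A compact set $S$ is called an $\eta$-inclusion set if every eigenvalue lies on a line segment of length $\eta$ contained in $S$.*

The condition $|\lambda|\le1$ is a scaling. If $A$ has the eigenvector matrix $V$, then $\chi\le\operatorname{cond}(V)$, and $\chi=1$ for normal $A$. The left inequality in (2) holds if each eigenvalue has a unit left eigenvector $w$ with $|w^Hr_0|\ge\eta\|r_0\|$. For $r_0$ uniformly distributed on the complex unit sphere, this has probability at least $1-N^2\eta^2$.

By (2), the $k$th MR iterate satisfies

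$$\frac{\|b-Ax_k\|}{\|r_0\|}\le\chi E_k(S),\qquad E_k(S):=\min_{p\in\Pi_k,\ p(0)=1}\|p\|_S, \tag{3}$$

for all inclusion sets simultaneously. For two intervals, this is [8, Theorem 1]. Unions of tiny intervals around the eigenvalues occur in Greenbaum's analysis [10] of conjugate gradients in finite precision. We say that a vector $x$ *attains the bounds of step $k$* if

$$\|b-Ax\|\le2\chi E_k(S)\|r_0\|\quad\text{for every $\eta$-inclusion set }S. \tag{4}$$

For a finite union $S$ of segments and circular arcs, let $g_S$ be the Green's function of the unbounded component of its complement with pole at infinity, extended by zero. It is continuous and subharmonic in $\mathbf C$, and harmonic off $S$. The Bernstein–Walsh inequality states that

$$|p(z)|\le\|p\|_S\,e^{kg_S(z)},\qquad p\in\Pi_k,\ z\in\mathbf C. \tag{5}$$

We refer to [15] for these and the other standard facts from potential theory used below. Given $K\ge100$, we set

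$$\delta:=\eta/K,\qquad h:=\delta^3,\qquad L:=\log(1/\delta),\qquad\Lambda:=10L. \tag{6}$$

The following converse of (5) is a quantitative form of a classical argument with Fekete points.

**Lemma 1.** *Let $S$ be a finite union of segments of length $\eta$, each meeting the closed unit disk. For $2\le\alpha\le K$ and $|z_0|\le1$, there is a polynomial $T$ of degree at most $\alpha$ with*

$$\|T\|_S\le1,\qquad\log|T(z_0)|\ge\alpha g_S(z_0)-\Lambda.$$

*In particular, $E_k(S)\le\exp(\Lambda-kg_S(0))$ for $2\le k\le K$.*

**Proof:** Comparison with the Green's function of one segment gives $g_S(z_0)\le\log(12/\eta)$. It also gives $Kg_S(z)\le2K\sqrt{h/\eta}\le1$ whenever $\operatorname{dist}(z,S)\le h$. If $z_0$ is such a point, take $T=1$.

Otherwise, let $l=\lfloor\alpha\rfloor$, let $z_1,\dots,z_l\in S$ maximize the product of their mutual distances, and set $\omega(z)=\prod(z-z_i)$ and $T=\omega/\|\omega\|_S$. Maximality implies $|\omega(z)/(z-z_i)|\le|\omega'(z_i)|$ on $S$, and hence $\|\omega\|_S\le4|\omega'(z_i)|$. By partial fractions, $1/|T|\le4l/h$ at distance $h$ from $S$.

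The function $\log|T|-lg_S$ is harmonic where $\operatorname{dist}(z,S)>h$, including infinity. By the minimum principle, it is at least $-\log(4K/h)-1$ there. Thus

$$\alpha g_S(z_0)-\log|T(z_0)|\le\log(48e\,\delta^{-4})\le\Lambda.\qquad∎$$

We also need Harnack's inequality for a nonnegative harmonic function in the upper half-plane, in the form

$$H(z)\ge H(z_0)\,\frac{\operatorname{Im}z\ \operatorname{Im}z_0}{|z-\bar z_0|^2}. \tag{7}$$

The map $z\mapsto-(z+1/z)$ transfers (7) to the upper unit half-disk, with the additional factor $(1-|z|^2)(1-|z_0|^2)/|1-z\bar z_0|^2$ on the right. After scaling, a nonnegative harmonic function in the upper half-disk of radius $1.7t$ therefore satisfies

$$H(z)\ge H(it)\,\frac{y}{20t},\qquad|z|\le t,\ y>0. \tag{8}$$

## 3. A doubling algorithm

A Richardson step with shift $\zeta\ne0$ replaces an iterate $x$ and its residual $r$ by $x+r/\zeta$ and $r-Ar/\zeta$. It uses no inner product.

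Let $n$ be even, and consider $n$ MR steps started from a residual $r$. If the Arnoldi process terminates during these steps, they produce the exact solution. Otherwise, the Hessenberg matrix determines polynomials $\psi_0,\dots,\psi_n$ with $\deg\psi_i=i$ such that the vectors $\psi_i(A)r/\|r\|$ are orthonormal. We call

$$\psi=\sum_{i=0}^n\xi_i\psi_i,\qquad\|\xi\|=1,\quad\xi_n\ne0,$$

*admissible* if, with $dm$ denoting area measure,

$$\int_{|z|\le2}\frac{\bigl(\sum_i|\psi_i(z)|^2\bigr)^{1/2}}{|\psi(z)|}\,dm\le n^4. \tag{9}$$

Most choices are admissible. Indeed, let $\xi$ be uniformly distributed on the unit sphere of $\mathbf C^{n+1}$. At each $z$, the integrand is distributed like $1/|\xi_0|$. Since $\Pr(|\xi_0|\le s)\le ns^2$, its mean is at most $2\sqrt n$. Thus (9) fails with probability at most $8\pi n^{-7/2}$.

Condition (9) involves only the Hessenberg matrix. Hence $\psi$ can also be selected by a fixed deterministic rule, without any operation on vectors of length $N$.

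**Algorithm 1.**

0) Set $\tilde x_0=x_0$, and let $Z_0$ be the empty list.

For $j=0,1,2,\dots$

1) Perform $n$ MR steps starting from $\tilde x_j$, and call the result $x^{(j)}$. If $x^{(j)}$ solves (1), stop.

2) Choose an admissible $\psi$. Let $W_j$ be the list of its $n/2$ zeros of largest modulus.

3) Starting again from $\tilde x_j$, perform Richardson steps with the shifts $(Z_j,W_j,W_j)$, and call the result $\tilde x_{j+1}$. Set $Z_{j+1}=(Z_j,Z_j,W_j,W_j)$.

The residual of $\tilde x_j$ is $\phi_j(A)r_0$, where

$$\phi_j(z):=\prod_{\zeta\in Z_j}(1-z/\zeta),\qquad\deg\phi_j=(2^j-1)n.$$

Computing $x^{(J)}$ takes $(2^J+J)n$ products with $A$, at most $(J+1)(n+1)(n+2)/2$ inner products, and $n+O(1)$ stored vectors. For Hermitian $A$, the Lanczos recurrence reduces this to $(J+1)(2n+1)$ inner products and $O(1)$ vectors.

From now on, a *half-plane* is a closed half-plane whose boundary contains the origin. Every real spectrum lies in one.

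**Theorem 1.** *Let $C=3\cdot10^5$. Let $(A,r_0)$ be $\eta$-regular with $\Sigma$ contained in a half-plane. Let $J\ge1$ and $K=2^Jn$, and assume that $n\ge CJ\log(K/\eta)$. Then Algorithm 1 is well defined up to $x^{(J)}$, unless it stops earlier with the exact solution. Moreover, $x^{(J)}$ attains the bounds of step $k$ for all*

$$k\le\Bigl(1-\frac{CJ\log(K/\eta)}{n}\Bigr)K. \tag{10}$$

Note that the algorithm is told neither $S$ nor the half-plane. The proof is given in Section 4.

**Corollary 1.** *Let $k\ge2$, $0<\eta\le1/k$, and $0<\gamma\le1$ be given, and set $\ell=\log(1/\eta)$. For $\eta$-regular problems with spectrum in a half-plane, the bounds of step $k$ can be attained with*

$$(1+\gamma)k+O(\gamma^{-1}\ell\log^2k)$$

*products with $A$, $O(\gamma^{-2}\ell^2\log^3k)$ inner products, and $O(\gamma^{-1}\ell\log k)$ vectors. For Hermitian $A$, $O(\gamma^{-1}\ell\log^2k)$ inner products and $O(1)$ vectors suffice. All implied constants are absolute.*

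**Proof:** Set $n_0=27C\gamma^{-1}\ell\log k$ and $k'=(1+\gamma/2)k$. If $k'<2n_0$, use $k$ MR steps. Otherwise, let $J=\lfloor\log_2(k'/n_0)\rfloor$, and let $n$ be the least even integer with $2^Jn\ge k'$. Then $n_0\le n\le2n_0+2$ and $k'\le K\le(1+\gamma)k$. Since $J\le3\log k$ and $\log(K/\eta)\le3\ell$, the right-hand side of (10) is at least $(1-\gamma/3)k'\ge k$. ∎

**Remark 1.** In the setting of [8], let $\Sigma\subset[a,b]\cup[c,d]$, with both intervals of length at least $\eta$. For an $\eta$-regular Hermitian problem, we obtain the residual reduction $2E_k([a,b]\cup[c,d])$ without knowing the four endpoints.

**Remark 2.** The proof produces $q\in\Pi_n$ with $q(0)=1$ and $\|\phi_Jq\|_\Sigma\le2E_k(S)$. For diagonalizable $A$, the shifts $Z_J$ followed by $n$ MR steps thus reduce *every* initial residual by the factor $2\operatorname{cond}(V)E_k(S)$. If the given residual violates (2), the shifts can be computed from a random one.

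## 4. Convergence for spectra in a half-plane

In this section, the hypotheses of Theorem 1 and the notation (6) are in force. After a rotation, $\Sigma\subset\{y\le0\}$. We may assume that $\|r_0\|=1$ and that the algorithm does not stop for any $j<J$.

Fix an $\eta$-inclusion set $S$. Shrinking $S$ does not increase $E_k(S)$, so we may take it to consist of one segment of length $\eta$ through each eigenvalue. Write $g=g_S$.

For $0\le j<J$, let $\psi$ be the polynomial chosen in step 2), and define

$$P_j:=\frac{\phi_j\psi}{\|\phi_j\psi\|_\Sigma},\qquad U_j(z):=\sup\{\log|Q(z)|\ :\ Q\in\phi_j\Pi_n,\ \|Q\|_\Sigma\le1\}.$$

Note that $P_j^2\in\phi_{j+1}\Pi_n$. Thus each sweep squares $P_j$ and releases $n$ of its zeros. We will show that $U_j$ nearly doubles in each sweep on a shrinking disk about the origin.

Let $P_j^*$ arise from $P_j$ by replacing each zero of $\psi$ in the upper half-plane by its conjugate. Then $|P_j^*|\le|P_j|$ for $y\le0$, and $|P_j^*|\ge|P_j|$ for $y\ge0$. In particular,

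$$\log|P_j|\le U_j,\qquad\log|P_j^*|\le U_j. \tag{11}$$

Finally, set

$$t_j:=\min_{\zeta\in W_j}|\zeta|,\qquad R_{-1}:=1,\qquad R_j:=\min\{t_j,R_{j-1}/2\}.$$

Then $\psi$ has at least $n/2$ zeros in $|z|\le t_j$, and $\phi_{j+1}$ has no zeros in $|z|<R_j$.

**Lemma 2.** *Let $0\le j<J$ and $|z|\le1$.*

*a) If $z$ has distance at least $h$ from the zeros of $\psi$, then $U_j(z)\le\log|P_j(z)|+\Lambda$. If $y\ge h$, then $U_j(z)\le\log|P_j^*(z)|+\Lambda$.*

*b) We have $t_j>\eta/8$. In particular, all shifts are nonzero and $R_j\ge\delta$.*

*c) We have*

$$\sum_{\zeta\in Z_j}\frac{(\operatorname{Im}\zeta)_+}{|\zeta|^2}\le\frac{8j\Lambda}{R_{j-1}}.$$

**Proof:** Let $Q=\phi_j\sum c_i\psi_i$ with $\|Q\|_\Sigma\le1$, and let $\rho=\|\phi_j(A)r_0\|$. Orthonormality and (2) give $\rho\|c\|\le1/\eta$ and $\|\phi_j\psi\|_\Sigma\le\rho/\eta$. By the Cauchy–Schwarz inequality and (9),

$$\int_{|z|\le2}|Q/P_j|\,dm\le\eta^{-2}n^4\le\delta^{-4}. \tag{12}$$

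The quotient $Q/P_j$ is analytic off the zeros of $\psi$. In the open upper half-plane, $Q/P_j^*$ is analytic and $|Q/P_j^*|\le|Q/P_j|$. Since $\delta^{-4}/(\pi h^2)\le e^\Lambda$, the mean value inequality on a disk of radius $h$ gives a).

Suppose that $t_j\le\eta/8$. Let $\omega$ be the monic polynomial formed from the $n/2$ zeros of $\psi$ not listed in $W_j$, and put $Q=(\eta/2)^{n/2}P_j/\omega$. Then $\|Q\|_\Sigma\le1$, while $|Q/P_j|\ge2^{n/2}$ for $|z|\le\eta/8$. As $n\ge CL$, this contradicts (12). Hence $t_j>\eta/8$, and inductively $R_j\ge2^{-j}\eta/8\ge\delta$.

For c), choose $z_0=iy_0$ with $R_j/2\le y_0\le R_j$ at distance at least $h$ from the zeros of $\psi$. This is possible because $2nh<R_j/2$. By a) and (11),

$$\Lambda\ge\log\Bigl|\frac{P_j^*(z_0)}{P_j(z_0)}\Bigr|=-\frac12\sum_{\psi(\zeta)=0}\log\Bigl(1-\frac{4y_0(\operatorname{Im}\zeta)_+}{|z_0-\bar\zeta|^2}\Bigr)\ge\frac{R_j}4\sum_{\zeta\in W_j}\frac{(\operatorname{Im}\zeta)_+}{|\zeta|^2}.$$

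Here terms with $\operatorname{Im}\zeta\le0$ are zero, and we used $|z_0-\bar\zeta|\le2|\zeta|$ for $\zeta\in W_j$. Part c) follows by induction from $Z_{j+1}=(Z_j,Z_j,W_j,W_j)$ and $2/R_{j-1}\le1/R_j$. ∎

The next lemma converts an inequality on the annulus

$$\mathcal A_j:=\{0.9R_j\le|z|\le R_j\}$$

into a polynomial which is available in the next sweep.

**Lemma 3.** *Let $0\le j<J$. Let $f$ be entire, with $|f|\le1$ on $\Sigma\cap\{|z|\le R_j\}$ and $\log|f|\le2U_j-3\Lambda$ on $\mathcal A_j$. Then there is a $Q\in\phi_{j+1}\Pi_n$ with*

$$Q(0)=f(0),\qquad\|Q\|_\Sigma\le2. \tag{13}$$

*If $j+1<J$, then also*

$$\log|f(z)|\le U_{j+1}(z)+\log3,\qquad|z|\le0.9R_j. \tag{14}$$

**Proof:** Since $0.1R_j\ge4(n+1)h$, some interval $(R-2h,R+2h)\subset(0.9R_j,R_j)$ contains no modulus of a zero of $\psi$. By Lemma 2 a), $|f|\le e^{-\Lambda}|P_j|^2$ on both circles $|\zeta|=R\pm h$.

Write $zP_j(z)^2=\phi_{j+1}(z)\omega(z)$, where $\deg\omega=n+1$. As in Hermite's interpolation formula [18], set

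$$Q(z):=\frac{\phi_{j+1}(z)}{2\pi i}\oint\frac{f(\zeta)}{\zeta P_j(\zeta)^2}\,\frac{\omega(\zeta)-\omega(z)}{\zeta-z}\,d\zeta\ \in\ \phi_{j+1}\Pi_n.$$

Both circles give the same $Q$. For given $|z|\le1$, use one whose distance from $z$ is at least $h$. Let $\iota=1$ if it encloses $z$, and $\iota=0$ otherwise. Since $f/\phi_{j+1}$ is analytic in $|\zeta|<R_j$, Cauchy's formula yields

$$|Q(z)-\iota f(z)|=\Bigl|\frac{zP_j(z)^2}{2\pi}\oint\frac{f(\zeta)\,d\zeta}{\zeta P_j(\zeta)^2(\zeta-z)}\Bigr|\le\frac{e^{-\Lambda}}h\,|z|\,|P_j(z)|^2\le|z|\,|P_j(z)|^2.$$

This proves (13). For $|z|\le0.9R_j$, it gives $|f|\le|Q|+|P_j|^2$. Both $Q/2$ and $P_j^2$ compete in the definition of $U_{j+1}$, so (14) follows. ∎

Additive errors of size $\Lambda$ would double in every sweep. We prevent this by exchanging them for harmonic functions which vanish at the origin and are nonnegative on the nearby eigenvalues. The device was suggested by boundary estimates for harmonic functions in Denjoy domains (cf. [3]).

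Let $B_R(z):=z^2/R^2+2iz/R$. For $|z|\le R$, one has

$$\operatorname{Re}B_R(z)+\frac{4y_+}R=\frac{\operatorname{Re}z^2}{R^2}+\frac{2|y|}R\ge\frac{|z|^2}{R^2},\qquad|B_R(z)|\le\frac{3|z|}R. \tag{15}$$

Define

$$\beta_0:=0,\qquad\beta_{j+1}:=2\beta_j+16\Lambda B_{R_j},\qquad v_j:=\operatorname{Re}\beta_j.$$

By (15) and induction, the following holds on $|z|\le R_{j-1}$:

$$|\beta_j(z)|\le48j\Lambda\,\frac{|z|}{R_{j-1}},\qquad v_j(z)\ge0\ \text{ if }y\le0. \tag{16}$$

Furthermore, set

$$\epsilon:=\frac{10240\Lambda}n,\qquad\alpha_j:=2^jn(1-\epsilon)^j,\qquad a_j:=\frac n{160}(1-\epsilon)^j.$$

The assumption on $n$ gives $\epsilon J\le1/2$. Hence $n\le\alpha_j\le K$ and $\epsilon a_j\ge32\Lambda$ for $j\le J$.

**Proposition 1.** *For $0\le j<J$,*

$$\max\Bigl\{\alpha_{j+1}g,\ \frac{2a_{j+1}y_+}{R_j}\Bigr\}-v_{j+1}\le2U_j-3\Lambda\quad\text{on }\mathcal A_j. \tag{17}$$

**Proof:** We use induction on the statement

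$$U_j\ge\max\Bigl\{\alpha_jg,\ \frac{2a_jy_+}{R_{j-1}}\Bigr\}-v_j-2\Lambda\quad\text{for }|z|\le0.9R_{j-1}. \tag{18}$$

(i) *The case $j=0$.* Lemma 1 gives $U_0\ge ng-\Lambda$, and $Q=1$ gives $U_0\ge0$. The $n$th Taylor polynomial of $e^{-2ia_0z}$ has error at most 1 on the unit disk, so it is bounded by 2 on $\Sigma$. Hence $e^{2a_0y}\le2e^{U_0}+1\le3e^{U_0}$, and (18) holds.

(ii) *From (18), we deduce*

$$U_j\ge F_j-v_j-4\Lambda\quad\text{for }|z|\le R_j,\qquad F_j:=\max\Bigl\{\alpha_jg,\ \frac{a_jy_+}{R_j}\Bigr\}. \tag{19}$$

This is immediate if $R_j=R_{j-1}/2$. Otherwise, $t:=t_j=R_j<R_{j-1}/2$, and only the second term of $F_j$ needs attention. Note that $h\le t/100$ and $nh\le t$. Consider

$$H(w):=\log|P_j^*(w+ih)|+v_j(w+ih)+3\Lambda,\qquad|w|\le1.7t,\ \operatorname{Im}w\ge0.$$

Here $|w+ih|\le0.9R_{j-1}$ and $P_j^*(w+ih)\ne0$, so $H$ is harmonic. By (18) and Lemma 2 a), it is nonnegative.

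We estimate the three contributions to $H(it)-H(0)$.

- The zeros of $P_j^*/\phi_j$ lie in the closed lower half-plane. Each contributes at least $\frac12\log(1+t^2/|\zeta-ih|^2)\ge0$. At least $n/2$ of them have $|\zeta|\le t$, and each of these contributes at least $1/3$.
- A zero $\zeta$ of $\phi_j$ has $|\zeta|\ge R_{j-1}\ge2t$. For $h\le s\le t+h$,
$$\frac d{ds}\log|is-\zeta|=\frac{s-\operatorname{Im}\zeta}{|is-\zeta|^2}\ge-\frac{5(\operatorname{Im}\zeta)_+}{|\zeta|^2}.$$
By Lemma 2 c), these zeros together contribute at least $-20j\Lambda$.
- By (16), $v_j$ contributes at least $-25j\Lambda$.

Therefore $H(it)\ge n/6-45j\Lambda\ge n/8$. For $|z|\le t$ and $y>h$, we apply (8) at $w=z-ih$ and use (11) to obtain

$$U_j(z)\ge\frac n{160}\,\frac{y-h}t-v_j(z)-3\Lambda\ge\frac{a_jy}t-v_j(z)-4\Lambda.$$

For $y\le h$, we have $a_jy_+/t\le1$, and (18) suffices. This proves (19).

(iii) *From (19), we deduce (17).* On $\mathcal A_j$, (15) gives

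$$\epsilon F_j\ge8\Lambda\,\frac{4y_+}{R_j}\ge6\Lambda-8\Lambda\operatorname{Re}B_{R_j}.$$

Inserting this into (19) and doubling, we get $2U_j\ge2(1-\epsilon)F_j-v_{j+1}+4\Lambda$. Since $2(1-\epsilon)F_j$ is the maximum in (17), the claim follows.

(iv) *From (17), we deduce (18) for $j+1<J$.* Fix $|z_0|\le0.9R_j$, and take $T$ from Lemma 1 with $\alpha=\alpha_{j+1}$. By (5), (16), and (17), both

$$f=Te^{-\beta_{j+1}}\qquad\text{and}\qquad f=\exp\bigl(-2ia_{j+1}z/R_j-\beta_{j+1}\bigr)$$

satisfy the hypotheses of Lemma 3. Evaluating (14) at $z_0$ for these two functions, and using $g\ge0$, gives (18) for $j+1$. ∎

**Proof of Theorem 1:** The algorithm is well defined by Lemma 2 b). If (10) holds, then $k\le(1-\epsilon J)K\le\alpha_J$. Let $p\in\Pi_k$ with $p(0)=1$, and set

$$f=p\,e^{-\beta_J}/\|p\|_S.$$

By (5), (16), and (17), Lemma 3 applies with $j=J-1$. Since $\beta_J(0)=0$, it yields $\|p\|_SQ=\phi_Jq$ with

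$$q\in\Pi_n,\qquad q(0)=1,\qquad\|\phi_Jq\|_\Sigma\le2\|p\|_S.$$

The minimal residual property and (2) now give

$$\|b-Ax^{(J)}\|\le\|q(A)\phi_J(A)r_0\|\le2\chi\|p\|_S.$$

Minimizing over $p$ concludes the proof. ∎

## 5. Sectors wider than a half-plane

We first specify the methods to which our lower bounds apply.

**Definition 2.** *A $(K,M)$-method starts from $r_0$ and forms vectors by linear combinations and by at most $K$ products with $A$. It computes at most $M$ inner products of these vectors, norms included, and returns $x_0$ plus one of the vectors. All coefficients and decisions are arbitrary deterministic functions of $N$ and of the inner products computed so far.*

Storage and scalar work are unrestricted, and the method may be tailored to $K$, $M$, $\eta$, and the class of problems. Examples are restarted and polynomially preconditioned MR methods, and Algorithm 1 with a fixed rule in step 2).

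**Proposition 2.** *Let $\Gamma$ be a finite union of segments and circular arcs with $0\notin\Gamma$. For every $(K,M)$-method, there are a diagonal matrix $A$ and a unit vector $r_0$ with the following properties.*

*a) $A$ has at most $4M+4$ distinct eigenvalues, and they lie in $\Gamma$.*

*b) The projection of $r_0$ onto each eigenspace has squared norm at least $1/(4(M+1)(K+2))$.*

*c) The output $x$ satisfies $\|b-Ax\|\ge e^{-(K+1)g_\Gamma(0)}/(K+2)$.*

**Proof:** Let $N=K+2$, and let $z_1,\dots,z_N$ be Fekete points of $\Gamma$. First run the method on $\operatorname{diag}(z_i)$, with all entries of $r_0$ equal to $N^{-1/2}$. The final residual is $p(A)r_0$, with $p\in\Pi_{K+1}$ and $p(0)=1$. The Lagrange polynomials of Fekete points are bounded by 1 on $\Gamma$. With (5), this gives

$$e^{-(K+1)g_\Gamma(0)}\le\|p\|_\Gamma\le\sum_i|p(z_i)|\le N\|p(A)r_0\|.$$

Now keep the polynomials occurring in this run fixed, and give $r_0$ the entries $\sqrt{w_i}$. The real and imaginary parts of the inner products, together with $\|r_0\|^2$ and $\|p(A)r_0\|^2$, form a vector $\sum w_iu_i\in\mathbf R^d$. Here $d=2M+2$ and the $u_i$ are fixed. Suppose that

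$$\sum_iw_iu_i=\frac1N\sum_iu_i,\qquad w_i\ge0. \tag{20}$$

Then, by induction over its operations, the method behaves exactly as before, and c) holds.

Choose a basis $\{u_i\}_{i\in B}$ of the span of the $u_i$ with maximal volume. By Cramer's rule, every $u_i$ has coordinates of modulus at most 1 in this basis. By Carathéodory's theorem for cones, $N^{-1}\sum_{i\notin B}u_i$ is a nonnegative combination of at most $d$ vectors $u_i$ with $i\notin B$.

Remove from this combination all terms with coefficient below $1/(2dN)$, and express them in the basis instead. Each weight $1/N$ with $i\in B$ changes by at most $1/(2N)$. We obtain a solution of (20) with at most $2d$ nonzero weights, all at least $1/(2dN)$. Finally, replace each diagonal entry of weight zero by one of positive weight. ∎

**Theorem 2.** *Let $\pi/2<\theta<\pi$. There are $c>0$ and $K_0$, depending only on $\theta$, such that the following holds for $K\ge K_0$ and $M\le K^c$. For every $(K,M)$-method, there is a $(1/K)$-regular problem with normal $A$ and $\Sigma\subset\{|\arg z|\le\theta\}$, together with a $(1/K)$-inclusion set $S$, such that*

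$$\frac{\|b-Ax\|}{\|r_0\|}\ge\frac1{2K},\qquad\text{whereas}\qquad E_k(S)\le\exp(-K^c)\quad\text{for all }k\ge K^{1-c}.$$

**Proof:** We may assume $M\ge1$. Put $\eta=1/K$ and

$$\Gamma:=\{\rho e^{\pm i\theta}:\eta\le\rho\le1\}\cup\{e^{i\varphi}:|\varphi|\le\theta\}.$$

The two segments cut the annulus $\eta<|z|<1$ into a left sector $\Omega_1$ and a right sector $\Omega_2$. Their openings are $\pi/\mu_1$ and $\pi/\mu_2$, where

$$\mu_1=\frac\pi{2(\pi-\theta)}>1,\qquad\frac12<\mu_2=\frac\pi{2\theta}<1.$$

The wide sector is closed off by the arc. We show that a small gap in the arc increases the Green's function at the origin by a power of $K$.

First we bound $g_\Gamma(0)$ from above. A power map onto a half-disk shows that, in $\Omega_i$, the outer and inner arcs have harmonic measures at most $\frac4\pi|z|^{\mu_i}$ and $\frac4\pi(\eta/|z|)^{\mu_i}$, respectively. The function $g_\Gamma$ is bounded on the unit disk by an absolute constant. It vanishes on the segments and on the outer arc of $\Omega_2$. With $G_0=\max_{|z|=\eta}g_\Gamma$, subharmonicity therefore gives

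$$g_\Gamma(0)\le G_0\le\max_{|z|=16\eta}g_\Gamma\le O(\eta^{\mu_1})+G_0/\pi.$$

Hence $(K+1)g_\Gamma(0)\to0$. For $c\le1/2$ and large $K$, Proposition 2 supplies an $\eta$-regular problem with residual at least $1/(2K)$.

Let $S$ consist of one radial segment of length $\eta$ through each eigenvalue, chosen within $\eta\le|z|\le1$. We bound $g_S(0)$ from below. The constants $c_1,c_2,\dots>0$ depend at most on $\theta$.

There are at most $4M+4$ distinct eigenvalues. So some $\varphi_0\in[-\pi/4,\pi/4]$ differs from all their arguments by at least $w:=\pi/(4(4M+5))\ge\eta$. Consequently,

$$\operatorname{dist}(\rho e^{i\varphi_0},S)\ge c_1\max\{w,|\rho-1|\},\qquad1/2\le\rho\le2.$$

We have $g_S(2e^{i\varphi_0})\ge\log2$. Integrating Harnack's estimate $|\nabla\log g_S|\le2/\operatorname{dist}(\cdot,S)$ along this ray gives $g_S(e^{i\varphi_0}/2)\ge c_2M^{-c_3}$.

The region $\eta<|z|<3/4$, $|\arg z|<\theta$, does not meet $S$. Harnack's inequality and Hopf's lemma, applied in its fixed part $|z|>1/4$, give

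$$g_S(e^{i\varphi}/2)\ge c_4M^{-c_3}\cos\mu_2\varphi,\qquad|\varphi|\le\theta.$$

By the minimum principle,

$$g_S(z)\ge c_4M^{-c_3}\operatorname{Re}\bigl(z^{\mu_2}-\eta^{2\mu_2}z^{-\mu_2}\bigr),\qquad\eta\le|z|\le1/2,\ |\arg z|\le\theta.$$

We evaluate this at $z=2\eta$. The segment $[0,2\eta]$ has distance at least $\eta$ from $S$, so Harnack's estimate yields

$$g_S(0)\ge c_5M^{-c_3}K^{-\mu_2}.$$

Take $c=(1-\mu_2)/(c_3+3)$ and $k=\lceil K^{1-c}\rceil$. Then $kg_S(0)\ge c_5K^{2c}$, and Lemma 1 gives $E_k(S)\le\exp(-K^c)$ for large $K$. Since $E_k(S)$ is nonincreasing in $k$, the proof is complete. ∎

**Remark 3.** Let $k$ be large and $\eta\le k^{-2}$, and apply Theorem 2 with $K=\lfloor k^{1+c}\rfloor$. It follows that no method with at most $k^{1+c}$ products and at most $k^c$ inner products attains the bounds of step $k$ on all $\eta$-regular normal problems with spectrum in the sector.

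## 6. The exact order for Hermitian matrices

We now show that the Hermitian count in Corollary 1 cannot be improved, even for positive definite matrices.

**Theorem 3.** *There are absolute constants $c>0$ and $K_0$ such that the following holds. Let $K\ge K_0$, $\eta\le K^{-4}$, $\ell=\log(1/\eta)$, and $\ell\log K\le M\le\sqrt K$. For every $(K,M)$-method, there are an $\eta$-regular Hermitian positive definite problem and a real $\eta$-inclusion set $S$ with*

$$\|b-Ax\|>2E_k(S)\|r_0\|\quad\text{for all }k\ge K\exp\Bigl(-\frac{c\,\ell\log^2K}M\Bigr).$$

**Proof:** Let $\tau=K^{-1/4}$, and let $\Gamma$ be the image of $[-1,1]$ under $z\mapsto(z^2+\tau^2)/2$. Take the problem from Proposition 2, which is $\eta$-regular. Let $S\subset\Gamma$ consist of one interval of length $\eta$ through each eigenvalue.

The preimage $\tilde S\subset[-1,1]$ of $S$ is a union of at most $16M$ intervals of length at most $\sqrt{2\eta}$. With $G=g_{\tilde S}$, we have

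$$g_\Gamma(0)=2\operatorname{arsinh}\tau,\qquad g_S(0)=2G(i\tau). \tag{21}$$

Let $q=\lfloor\log_2(1/\tau)\rfloor$ and $s_l=2^{-l}$. For $l=1,\dots,q$, divide the block $[s_l,2s_l]$ into

$$m:=\lceil12800M/(\ell q)\rceil$$

equal cells. For large $K$, every cell has length at least $2/K$, so each of the intervals meets at most two cells.

Call a cell *sparse* if it meets at most $\ell/100$ intervals. At most $3200M/\ell\le qm/4$ cells are not sparse. Hence at least $q/2$ blocks are *good*, meaning that at least half of their cells are sparse.

Set $\Phi(s):=G(is)/s$. Consider a sparse cell $[u_0-d,u_0+d]$ of the $l$th block, where $d=s_l/(2m)$, and let $D$ be the closed disk with this diameter. Choose a point $u_i$ of the cell in each interval meeting it, and put

$$H(z):=\frac12\Bigl(1-\operatorname{Re}\frac{(z-u_0)^2}{d^2}\Bigr),\qquad Y(z):=\frac4\ell\sum_i\log\frac{2d}{|z-u_i|}.$$

On $D$, we have $H\le1$ and $Y\ge0$. On $\tilde S\cap D$, we have $Y\ge(4/\ell)(\ell/2-\log K)\ge1$. On $\partial D$, we have $H=y^2/d^2\le|y|/d$, while (7) and symmetry give $G\ge\Phi(s_l)|y|/8$. The minimum principle in $D\setminus\tilde S$ thus shows that

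$$G\ge\frac{\Phi(s_l)d}8\,(H-Y)\quad\text{on }D.$$

The mean of $H$ over the cell is $1/3$, and that of $Y$ is at most $4(1+\log2)/100<1/12$. Therefore the mean of $G$ is at least $\Phi(s_l)d/32$. For a good block, it follows that

$$\int_{s_l}^{2s_l}G(u)\,du\ge\frac{\Phi(s_l)s_l^2}{128m}. \tag{22}$$

The function $G-g_{[-1,1]}$ is nonnegative, bounded, and harmonic in the upper half-plane, and it equals $G$ on $[-1,1]$. Poisson's formula gives, for $0<s\le s_l$,

$$\Phi(s)\ge\frac{\operatorname{arsinh}s}s+\Psi_l-\frac12,\qquad\Psi_l:=\frac12+\sum_{i=1}^l\frac1{5\pi s_i^2}\int_{s_i}^{2s_i}G(u)\,du. \tag{23}$$

In particular, $\Phi(s_l)\ge\Psi_{l-1}$. By (22), every good block satisfies $\Psi_l\ge(1+1/(640\pi m))\Psi_{l-1}$. Hence

$$2\Psi_q\ge\Bigl(1+\frac1{640\pi m}\Bigr)^{q/2}\ge e^{4\kappa},\qquad\kappa:=\frac{c\,\ell\log^2K}M,$$

for a suitable absolute $c\in(0,1/2]$. Here we used that $M\ge\ell q$, so that $m\le25600M/(\ell q)$. Taking $s=\tau$ in (23) and using (21), we get

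$$g_S(0)\ge\frac{1+2\Psi_q}2\,g_\Gamma(0)\ge e^{2\kappa}g_\Gamma(0).$$

Let $k=\lceil Ke^{-\kappa}\rceil$. Then $2\le k\le K$ and $kg_S(0)\ge(1+\kappa)Kg_\Gamma(0)$. By Proposition 2 and Lemma 1,

$$\log\frac{\|b-Ax\|}{E_k(S)}\ge(\kappa K-1)g_\Gamma(0)-\log(K+2)-\Lambda.$$

Since $g_\Gamma(0)\ge K^{-1/4}$ and $M\le\sqrt K$, the first term is at least $\ell K^{1/4}$ for large $K$. The other two are $O(\ell)$. Thus the right-hand side exceeds $\log2$, and the assertion follows for this and all larger $k$. ∎

**Corollary 2.** *Fix $\nu\ge5$. Let $k$ be sufficiently large, $\eta=k^{-\nu}$, and $k^{-1/3}\le\gamma\le1$. Let $M^*$ be the least $M$ for which some $(\lfloor(1+\gamma)k\rfloor,M)$-method attains the bounds of step $k$ on all $\eta$-regular Hermitian problems. Then*

$$M^*=\Theta(\gamma^{-1}\log^3k),$$

*with constants depending only on $\nu$.*

**Proof:** For the upper bound, use Corollary 1 with $\gamma/2$. Its additional $O(\gamma^{-1}\log^3k)$ products are fewer than $\gamma k/2$.

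For the lower bound, apply Theorem 3 with $K=\lfloor(1+\gamma)k\rfloor$ and $M=\lfloor c\gamma^{-1}\ell\log^2K\rfloor$. Its hypotheses hold for large $k$, and $K\exp(-c\,\ell\log^2K/M)\le Ke^{-\gamma}\le k$. ∎

## 7. Conclusions

We have studied the cost, in inner products, of attaining the MR bounds without knowing an inclusion set. For $\eta$-regular problems with $\eta=k^{-\nu}$, $\nu\ge5$, this cost is polylogarithmic for spectra in a half-plane, whatever their shape. For the methods of Definition 2 with $O(k)$ products, it is at least a power of $k$ in every wider sector. For Hermitian matrices and $(1+\gamma)k$ products, its order is $\gamma^{-1}\log^3k$.

These are complexity results. The constants are large, the intermediate Richardson residuals may grow, and we have neither analyzed rounding errors nor performed numerical tests. Theorem 1 gives no polylogarithmic count when $\chi$ is exponentially large. The lower bounds do not cover randomized methods or products with $A^H$, and they count inner products individually, not in batches. The exact order for general spectra in a half-plane lies between $\log^3k$ and $\log^5k$ and remains open. For the broader background on these methods, we refer to [9].
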